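# Can Spacings Alone Reveal a Hazard Ratio? Distortions of Polya Tree Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When all subjects share one covariate value, ranks say nothing about the hazard ratio, yet the marginal likelihood under a Polya tree baseline still depends on it. We determine when this dependence identifies the hazard ratio, for data drawn from the Bayesian model. The tree has a fixed partition and symmetric Beta parameters $cm^\rho2^{\gamma m}$ at level $m$, with $\rho,\gamma\ge0$. We first prove a dichotomy for every increasing homeomorphism $\phi$ of $[0,1]$. The laws of the random distribution functions $F$ and $\phi\circ F$ are equivalent if $\phi$ is absolutely continuous and $\log\phi'$ has a finite weighted Sobolev energy, and are singular otherwise. Consequently, under independent censoring, the Bayes factor between two hazard ratios has a finite positive limit if follow-up is bounded and $\gamma<1$, and is consistent in all other cases. For parameters $cm^\rho$ with $\rho>0$, no censoring and true hazard ratio one, its logarithm is asymptotic in probability to an explicit negative multiple of $(\log n)^{\rho+1}$.

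*Key words:* Bayes factor; Cox model; Lehmann alternatives; Quasi-invariance; Spacings

## 1 Introduction

In the proportional hazards model of Cox (1972), a subject with covariate vector $\boldsymbol x$ has hazard ratio $\alpha=\exp(\boldsymbol x^T\boldsymbol\beta)$. The baseline distribution function $F$ is thereby replaced with $\phi_\alpha\circ F$, where

$$\phi_\alpha(y)=1-(1-y)^\alpha .\tag{1.1}$$

Huang and Ghosh (2018) give $F$ a Polya tree prior. They emphasize that the resulting marginal likelihood uses the spacings of the observations, whereas the partial likelihood uses only their ranks.

A simple design separates these two sources. Suppose that there is no control group and all $n$ subjects have the same covariate. The partial likelihood is then constant, and $\alpha$ is not identified in the classical sense. The marginal likelihood nevertheless varies with $\alpha$, because $\phi_\alpha\circ F$ is not distributed like $F$. A Polya tree has infinitely many independent splits, and the distortion disturbs them all. Can these disturbances add up to certainty about $\alpha$? We answer this question, and more generally find all distortions that can be detected in this way.

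Polya trees with parameters $cm^2$ go back to Ferguson (1974) and Lavine (1992). Exponentially growing parameters occur in Barron, Schervish and Wasserman (1999) and Castillo (2017). Hanson (2006) fitted proportional hazards models with mixtures of finite trees, and Huang and Ghosh (2014) tested Lehmann alternatives with two samples. The large sample theory of Kim (2006) and Ning and Castillo (2024) concerns other priors and needs covariates that vary, so it does not cover our design.

The closest earlier work is on quasi-invariance. Von Renesse and Sturm (2009) proved that smooth distortions preserve the null sets of the Dirichlet process. Von Renesse, Yor and Zambotti (2008) extended this to diffeomorphisms with Hölder derivative. These are sufficient conditions, for a prior on discrete distributions. Fan and Sung (2025) showed that normalized Gaussian multiplicative chaos on the circle is quasi-invariant exactly under Weil–Petersson homeomorphisms, those with $\log\phi'\in H^{1/2}$ (Shen, 2018). They also treated SLE weldings, as did Baverez and Jego (2025) and Fan (2026). Those models are built from a log-correlated Gaussian field. The Polya trees used in statistics become more rigid at every level, and we find a smaller class that depends on the growth of the parameters and eventually collapses to the identity. We know of no earlier criterion for these priors.

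Section 2 fixes notation. Section 3 states the dichotomy, its consequence for hazard ratios, and the rate at which evidence accumulates. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Polya Trees

Let the tree be centered at a continuous, strictly increasing distribution function $G$ on $[0,\infty)$ and partitioned at its dyadic quantiles. Replacing $t$ by $G(t)$, we take the time axis to be $[0,1]$. Bounded follow-up then means that observation ends at some $\tau<1$.

For a binary word $v$ of length $|v|$, let $D_v$ be the corresponding closed dyadic interval, with halves $D_{v0}$ and $D_{v1}$. Write $w\succeq v$ if $w$ equals or extends $v$. Let $\mathcal H$ be the set of increasing homeomorphisms of $[0,1]$. For $F\in\mathcal H$, we call $I_v=F(D_v)$ a *cell*, and the common endpoint $x_v$ of $I_{v0}$ and $I_{v1}$ its *split point*. Put $Y_v=|I_{v0}|/|I_v|$.

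Under the Polya tree law $P$, the $Y_v$ are independent $\mathrm{Beta}(a(v),a(v))$ variables, where $a(v)=a_{|v|+1}$ and

$$a_m=c\,m^\rho\,2^{\gamma m},\qquad c>0,\quad \rho\ge0,\quad \gamma\ge0.\tag{2.1}$$

**Remark:** We use three basic properties. Let $a_*=\inf_m a_m$ and $\theta=\min(a_*,1)/2$.

1. If $Y\sim\mathrm{Beta}(a,a)$, then $(2Y-1)^2\sim\mathrm{Beta}(1/2,a)$, which decreases stochastically in $a$. Hence, uniformly in $a\ge a_*$,
$$\Pr(Y\le y)\le Cy^{2\theta},\qquad \Pr(\tfrac13\le Y\le\tfrac23)\ge p_0>0,\qquad E(2Y-1)^{2k}\le C_ka^{-k}.\tag{2.2}$$

2. We have $EY^2+E(1-Y)^2\le q$ for some $q<1$, so
$$E\sum_{|v|=m}|I_v|^2\le q^m .\tag{2.3}$$
In particular the cells shrink uniformly to points, and $P$ is a law on $\mathcal H$.

3. Changing the Beta parameters at finitely many nodes replaces $P$ by an equivalent law.

## 3 Hazard Ratios Under a Polya Tree Prior

### 3.1 Distortions That Preserve the Null Sets

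For $\phi\in\mathcal H$, let $P_\phi$ be the law of $\phi\circ F$ when $F\sim P$. Put $u=\log\phi'$ and $A(r)=r^{-\gamma}\log^\rho(e/r)$. If $\phi$ is absolutely continuous with $\phi'>0$ almost everywhere, define

$$\mathcal E(\phi)=\int_0^1\!\!\int_0^1\frac{\{u(x)-u(y)\}^2}{(x-y)^2}\,A(|x-y|)\,dx\,dy .\tag{3.1}$$

Otherwise set $\mathcal E(\phi)=\infty$.

For $I=[x,x']$, let $\phi_I(y)=\{\phi(x+y|I|)-\phi(x)\}/\{\phi(x')-\phi(x)\}$. The splits of $\phi\circ F$ are then $Y_v'=\phi_{I_v}(Y_v)$.

**Theorem 1:** *Assume (2.1) and let $\phi\in\mathcal H$. If $\mathcal E(\phi)=\infty$, then $P_\phi$ and $P$ are mutually singular. If $\mathcal E(\phi)<\infty$, they are equivalent, and*

$$\frac{dP_{\phi^{-1}}}{dP}=\lim_{m\to\infty}\prod_{|v|<m}L_v,\qquad L_v=\phi_{I_v}'(Y_v)\left\{\frac{Y_v'(1-Y_v')}{Y_v(1-Y_v)}\right\}^{a(v)-1}.\tag{3.2}$$

*When $\gamma\ge1$, only the identity has finite energy.*

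No regularity is assumed of $\phi$. The weight in (3.1) arises because a cell of length $r$ is split with precision of order $A(r)$.

### 3.2 A Study Without a Control Group

Draw $F\sim P$, and then independent lifetimes from $\phi_\alpha\circ F$. Censor them by i.i.d. times that are independent of $F$ and of the lifetimes, and whose fixed distribution has right endpoint $\tau\in(0,1]$. Uncensored data correspond to censoring at 1.

Let $M_\alpha$ be the law of the infinite sequence of observations. Given $F$, the measures $d(\phi_\alpha\circ F)$ and $dF$ are equivalent. The laws $M_\alpha^{(n)}$ of the first $n$ observations are therefore equivalent, and the Bayes factor

$$B_n(\alpha,\alpha')=dM_\alpha^{(n)}/dM_{\alpha'}^{(n)}$$

is well defined.

**Theorem 2:** *Assume (2.1) and let $\alpha\ne\alpha'$ be positive.*

*(a) If $\tau<1$ and $\gamma<1$, then $M_\alpha$ and $M_{\alpha'}$ are equivalent. Under either law, $B_n(\alpha,\alpha')$ converges almost surely to a finite positive limit. No estimator of the hazard ratio is consistent under both laws.*

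*(b) If $\tau=1$ or $\gamma\ge1$, then $M_\alpha$ and $M_{\alpha'}$ are singular. Almost surely, $B_n(\alpha,\alpha')\to\infty$ under $M_\alpha$ and $B_n(\alpha,\alpha')\to0$ under $M_{\alpha'}$.*

For the usual choice $a_m=cm^2$, spacings therefore distinguish any two hazard ratios, but only through the extreme upper tail. Any finite end to the study leaves the evidence bounded.

### 3.3 Growth of the Evidence

Let $W$ consist of the empty word and all words beginning with 0. Let $y_w$ be the fraction of the $d\phi_{1/\alpha}$-mass of $D_w$ that lies in its left half, and put

$$\kappa(\alpha)=\sum_{w\in W}\kappa_w,\qquad \kappa_w=-\log\{4y_w(1-y_w)\}.\tag{3.3}$$

The series converges because $|y_w-\frac12|\le C2^{-|w|}$ on $W$. It is positive for $\alpha\ne1$ because $y_\emptyset=1-2^{-1/\alpha}$.

**Theorem 3:** *Let $a_m=cm^\rho$ with $\rho>0$, suppose there is no censoring, and fix $\alpha\ne1$. Then, in $M_1$-probability,*

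$$\frac{\log B_n(\alpha,1)}{(\log_2n)^{\rho+1}}\longrightarrow-\frac{c\,\kappa(\alpha)}{\rho+1}.$$

For $a_m=cm^2$, a false hazard ratio is thus rejected faster than any power of $n$, although the data contain no comparison group.

## 4 Examples

*Proportional odds.* The map $\phi(y)=\alpha y/(1-y+\alpha y)$ is a smooth diffeomorphism of $[0,1]$, so it has finite energy when $\gamma<1$. Unlike a hazard ratio, an odds ratio then cannot be learned from one arm, even with complete follow-up.

*The weight matters.* Take $u(x)=\{\log(e/x)\}^{-1/2}+\text{const}$. This gives a $C^1$ diffeomorphism with $u\in H^{1/2}$. The variance of $u$ on $[0,2^{-j}]$ is of order $j^{-3}$, so (A.5) below shows that $\mathcal E(\phi)=\infty$ for $a_m=cm^2$. The unweighted condition is therefore insufficient for the usual prior.

*Coding of covariates.* For fixed $\boldsymbol\beta$, replacing $\boldsymbol x$ by $\boldsymbol x-\boldsymbol x_0$ leaves the partial likelihood unchanged. It distorts the baseline by $\phi_\alpha$ with $\alpha=\exp(-\boldsymbol x_0^T\boldsymbol\beta)$. Suppose $\gamma<1$ and $\alpha\neq1$. The proof of Theorem 2 shows that the two codings give equivalent priors on every bounded time interval, but singular priors on the whole time axis.

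## 5 Discussion

The identification in Theorem 2(b) comes entirely from the prior. When $\gamma<1$, it reflects what the tree asserts about the far tail of the baseline. When $\gamma\ge1$, the tree is rigid enough for any initial time interval to reveal $\alpha$.

Theorems 2 and 3 concern data drawn from the Bayesian model, and make no claim about a prescribed true baseline. The partition must also be fixed in advance. By a change of time and property 3, Theorems 1 and 2 cover the second construction of Huang and Ghosh (2018) with fixed cut points. They do not cover cut points placed at the observations. Parameters that tend to zero, as in the Dirichlet process, are also outside our results.

## References

Barron A., Schervish M. J. and Wasserman L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, **27**, 536–561.

Baverez G. and Jego A. (2025). Conformal welding and the matter–Liouville–ghost factorisation. arXiv:2502.17076.

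Castillo I. (2017). Pólya tree posterior distributions on densities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **53**, 2074–2102.

Cox D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, **34**, 187–220.

Fan S. (2026). Cameron–Martin theorem for SLE welding measures. arXiv:2611.24875.

Fan S. and Sung J. (2025). Quasi-invariance for SLE welding measures. arXiv:2502.15669.

Ferguson T. S. (1974). Prior distributions on spaces of probability measures. *Annals of Statistics*, **2**, 615–629.

Hanson T. E. (2006). Inference for mixtures of finite Polya tree models. *Journal of the American Statistical Association*, **101**, 1548–1565.

Huang L. and Ghosh M. (2014). Two-sample hypothesis testing under Lehmann alternatives and Polya tree priors. *Statistica Sinica*, **24**, 1717–1733.

Huang L. and Ghosh M. (2018). Polya tree priors for the proportional hazards model. *Statistics and Applications*, **16**, 315–337.

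Kim Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *Annals of Statistics*, **34**, 1678–1700.

Lavine M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Annals of Statistics*, **20**, 1222–1235.

Nazarov F., Treil S. and Volberg A. (2003). The $Tb$-theorem on non-homogeneous spaces. *Acta Mathematica*, **190**, 151–239.

Ning B. and Castillo I. (2024). Bayesian multiscale analysis of the Cox model. *Bernoulli*, **30**(2).

von Renesse M.-K. and Sturm K.-T. (2009). Entropic measure and Wasserstein diffusion. *Annals of Probability*, **37**, 1114–1191.

von Renesse M.-K., Yor M. and Zambotti L. (2008). Quasi-invariance properties of a class of subordinators. *Stochastic Processes and their Applications*, **118**, 2038–2057.

Shen Y. (2018). Weil–Petersson Teichmüller space. *American Journal of Mathematics*, **140**, 1041–1074.

Shiryaev A. N. (1996). *Probability*, 2nd edition. Springer, New York.

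## Appendix

Constants $C$ may change from line to line. Throughout, finitely many of the $a_m$ may be replaced by other positive values. Unless stated otherwise, probabilities and expectations refer to $P$.

### A.1 Geometry of the Cells

**Lemma 1:** *Almost surely, $a(v)/A(|I_v|)$ is bounded away from zero and infinity, uniformly in $v$.*

*Proof.* By (2.2), $E\sum_{|v|=m}|I_v|^{-\theta}\le C^m$. Together with (2.3) and the Borel–Cantelli lemma, this gives $\log(e/|I_v|)\asymp|v|+1$ almost surely. That settles the case $\gamma=0$.

If $\gamma>0$, the moment bound in (2.2) with $k>1/\gamma$ gives $\sum_v\Pr\{|2Y_v-1|>(|v|+1)^{-2}\}<\infty$. Hence $|I_v|\asymp2^{-|v|}$ almost surely. □

For an interval $J\subset[0,1]$, let $N(J,s)$ count the nodes with $x_v\in J$ and $s<|I_v|\le2s$.

**Lemma 2:** *Suppose $a_1=1$. If $|J|\le4s$, then $EN(J,s)\le C(|J|/s)^\theta$.*

*Proof.* The cells containing a fixed point almost surely form a chain. Each is split in $[\frac13,\frac23]$ with conditional probability at least $p_0$. Since $(2/3)^2<1/2$, at most two cells of the chain with length in $(s,2s]$ are split in this way. The expected number of cells of the chain in that range is thus at most $2/p_0$. Using points spaced $s$ apart, we obtain for any interval $J'$

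$$E\,\#\{v: I_v\cap J'\ne\emptyset,\ s<|I_v|\le2s\}\le C(1+|J'|/s).\tag{A.1}$$

This also holds for any rescaled subtree.

Write $J=[x,x+r]$ and $t=\sqrt{rs}$. By (A.1) we may assume $r\le s/4$.

If $J$ meets $[0,t]$, a counted node has $x_v\le2t$, and so $Y_v\le2\sqrt{r/s}$. Given $I_v$, this has probability at most $C(r/s)^\theta$, and (A.1) finishes this case. The case where $J$ meets $[1-t,1]$ is symmetric.

Now let $J\subset(t,1-t)$. The first split $Y$ is uniform, so the root contributes at most $r/s$. For nodes beginning with 0, write $x_v=Y\tilde x_v$ and $|I_v|=Y|\tilde I_v|$, where the rescaled subtree is independent of $Y$.

A counted node has $\tilde x_v\in[2^ix,2^{i+1}x)$ for some $i\ge0$. Since $x\le x_v\le2x$, it also has $2^{i-1}s<|\tilde I_v|\le2^{i+2}s$. By (A.1), the expected number of nodes with these two properties is at most $C(1+x/s)$. Given the subtree, each satisfies $Y\tilde x_v\in J$ with probability at most $r/(2^ix)$. Summing over $i$ gives $Cr(1/x+1/s)\le C\sqrt{r/s}$. Nodes beginning with 1 are handled by reflection. □

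### A.2 The Energy as a Sum of Entropies

Let $\mu=d\phi$, and let $\phi'$ denote the almost everywhere derivative. For an interval $I$, let $u_I$ be the average of $u$ on $I$, and put

$$U(I)=\log\frac{\mu(I)}{|I|},\qquad k(I)=U(I)-u_I\in[0,\infty].$$

Then $k(I)$ is the Kullback–Leibler divergence $\mathrm{KL}(\lambda_I\,\|\,\mu_I)$, where $\lambda_I$ and $\mu_I$ are Lebesgue measure and $\mu$, conditioned on $I$. The chain rule gives

$$|I'|\,k(I')\le|I|\,k(I)\qquad(I'\subset I).\tag{A.2}$$

If $I'\subset I$ has half the length of $I$ and $k(I)\le1/8$, Pinsker's inequality gives $|e^{U(I')-U(I)}-1|\le\sqrt{2k(I)}\le\frac12$. Hence

$$|U(I')-U(I)|\le3\sqrt{k(I)}.\tag{A.3}$$

For $j\ge0$, let $\mathcal J_j$ consist of the intervals $[i2^{-j-1},(i+2)2^{-j-1}]\subset[0,1]$ with $i$ an integer. Every subinterval of $[0,1]$ of length at most $2^{-j-1}$ lies in a member of $\mathcal J_j$. The halves of a member of $\mathcal J_j$ belong to $\mathcal J_{j+1}$. Put $A_j=A(2^{-j})$, which is nondecreasing and at least 1, and define

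$$\mathcal K_b=\sum_jA_j\sum_{J\in\mathcal J_j,\ J\subset[0,b]}k(J).\tag{A.4}$$

**Lemma 3:** *$\mathcal K_1<\infty$ if and only if $\mathcal E(\phi)<\infty$. If $\gamma\ge1$, either condition forces $\phi$ to be the identity.*

*Proof.* Either condition implies $u\in L^1$, so assume this. Let $d(J)=|u_{J'}-u_J|$, where $J'$ is a half of $J$. Let $e_i(J)$ be the sum of $d^2$ over the $2^i$ intervals obtained by halving $J$ repeatedly $i$ times. Put $\mathcal W=\sum_jA_j\sum_{J\in\mathcal J_j}d(J)^2$.

An interval lies in at most two members of $\mathcal J_j$. Hence, for $0<\zeta<1$,

$$\sum_jA_j\sum_{J\in\mathcal J_j}\sum_i\zeta^ie_i(J)\le\frac{2\mathcal W}{1-\zeta}.\tag{$*$}$$

Parseval's identity gives $\mathrm{Var}_Ju=\sum_i2^{-i}e_i(J)$. Also $\mathrm{Var}_Ju=\frac12|J|^{-2}\iint_{J\times J}\{u(x)-u(y)\}^2$, and

$$\sum_jA_j4^j\,\#\{J\in\mathcal J_j:x,y\in J\}\asymp A(|x-y|)/(x-y)^2 .$$

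Therefore the integral in (3.1) is comparable to

$$\sum_jA_j\sum_{J\in\mathcal J_j}\mathrm{Var}_Ju\asymp\mathcal W.\tag{A.5}$$

Suppose $\mathcal K_1<\infty$. Then $k(J)\to0$ as $|J|\to0$ in the family. By Jensen's inequality, $\int_J\phi'\ge e^{-k(J)}\mu(J)$. Summing over fine dyadic partitions gives $\int\phi'=1$, so $\phi$ is absolutely continuous. By (A.2) and (A.3), $d(J)\le3\sqrt{k(J)}+3k(J)$ for all small $J$. Hence $\mathcal W<\infty$.

Conversely, suppose $\mathcal E(\phi)<\infty$, so that $d\le\frac12$ on all small intervals of the family. For a small $J$, let $\xi_i$ be the dyadic martingale of $u-u_J$ under $\lambda_J$. Then $|\xi_i|\le i/2$. Since $\cosh d-1\le d^2$ for $d\le\frac12$,

$$\int(e^{\xi_{i+1}}-e^{\xi_i})\,d\lambda_J\le e^{i/2}2^{-i}e_i(J).$$

Fatou's lemma gives

$$k(J)\le e^{k(J)}-1=\int e^{u-u_J}d\lambda_J-1\le\sum_i(\sqrt e/2)^ie_i(J).$$

Now $(*)$ with $\zeta=\sqrt e/2$ shows that $\mathcal K_1<\infty$.

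Finally, the averages of $u$ over dyadic intervals of length $2^{-j-1}$ differ from each other by at most

$$2\sum_{J\in\mathcal J_j}d(J)\le2\Big\{2^{j+1}\sum_{J\in\mathcal J_j}d(J)^2\Big\}^{1/2}.$$

If $\gamma\ge1$ and $\mathcal W<\infty$, this tends to zero, so $u$ is constant. □

### A.3 A Single Split

The logit $Z$ of a $\mathrm{Beta}(a,a)$ variable has density $p\propto e^{-aV}$, where $V(z)=2\log\cosh(z/2)$. Note that $V(\operatorname{logit}y)=-\log\{4y(1-y)\}$, $|V'|\le1$ and $0\le V''\le\frac12$. Also $p(0)=\Gamma(a+\frac12)/\{2\sqrt\pi\,\Gamma(a)\}\asymp\sqrt a$ for $a\ge a_*$. Put $\Psi(s)=e^s-1-s$.

**Lemma 4:** *Let $a\ge a_*$ and let $g$ be an increasing homeomorphism of $\mathbb R$. Put $\Delta=g(Z)-Z$, $L=p(g(Z))g'(Z)/p(Z)$ and $h=1-E\sqrt L$.*

*(i) $E\min(1,a\Delta^2)\le Ch$.*

*(ii) If $g$ is locally absolutely continuous with $g'>0$ almost everywhere, then*
$$2h\le E(-\log L)\le E\{a\Delta^2/4+\Psi(\log g'(Z))\}.$$

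*Proof.* (i) Let $H$ be the distribution function of $Z$, and put $\psi=H\circ g\circ H^{-1}$. Log-concavity and symmetry give $(\operatorname{logit}H)'\ge2p(0)$. So, with $s=H(Z)$ uniform,

$$\sqrt a\,|\Delta|\le C\Big|\log\frac{\psi(s)}s\Big|+C\Big|\log\frac{1-\psi(s)}{1-s}\Big|.$$

We have $2h=\int(\sqrt{\psi'}-1)^2+\sigma_0$, where $\sigma_0$ is the singular mass of $d\psi$. Write $d\psi-ds=f\,ds+d\sigma$ with $f=(\psi'-1)1\{\psi'\le4\}$. Then $\int f^2\le18h$, and $\sigma$ is a positive measure of mass at most $6h$. Thus

$$\Big|\frac{\psi(s)}s-1\Big|\le\Big|\frac1s\int_0^sf\Big|+\frac{6h}s .$$

By Hardy's inequality, the first term has squared $L^2$ norm at most $72h$. For the second, $\int_0^1\min\{1,(6h/s)^2\}\,ds\le12h$. Since $\min(1,\log^2r)\le4\min\{1,(r-1)^2\}$, this controls the first logarithm. The second is symmetric.

(ii) The first inequality follows from $1-\sqrt L\le-\frac12\log L$. For the second, assume the right side is finite. Then $\Delta$, $g'(Z)$ and $\log g'(Z)$ are integrable. So $p(z)\{g(z)-z\}$ and its derivative are integrable on $\mathbb R$, and $E\{aV'(Z)\Delta\}=E\{g'(Z)-1\}$. It remains to take expectations in

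$$-\log L=a\{V(Z+\Delta)-V(Z)\}-\log g'(Z)\le aV'(Z)\Delta+a\Delta^2/4-\log g'(Z).\qquad\square$$

### A.4 Proof of Theorem 1

Let $Q=P_{\phi^{-1}}$. Under $Q$, the variables $Y'_v=\phi_{I_v}(Y_v)$ are independent Beta variables. Reveal the splits level by level. Given the past, the absolutely continuous part of the $Q$-law of $Y_v$ has density $L_v$, as in (3.2), relative to its $P$-law.

This is the setting of Lemma 4, with $Z_v=\operatorname{logit}Y_v$ and $g_v=\operatorname{logit}\circ\,\phi_{I_v}\circ\operatorname{logit}^{-1}$. Direct calculation gives

$$\Delta_v=U(I_{v0})-U(I_{v1}),\qquad \log g_v'(Z_v)=u(x_v)+U(I_v)-U(I_{v0})-U(I_{v1}).\tag{A.6}$$

Put $h_v=1-E(\sqrt{L_v}\mid I_v)$. Equivalence and singularity are unaffected by changing $a_1$, so we take $a_1=1$ in proving them.

**Proposition 1:** *Let $m\ge0$. Suppose either that $m=0$ and $\mathcal K_1=\infty$, or that $\mathcal K_b=\infty$ for every $b>0$. Then the restriction of $F$ to $[0,2^{-m}]$ has mutually singular laws under $P$ and $Q$.*

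*Proof.* Let $v_0=0^m$ and $\Sigma=\sum_{w\succeq v_0}A(|I_w|)\Delta_w^2$. We first show that $\Sigma=\infty$ almost surely, using the good and bad intervals of Nazarov, Treil and Volberg (2003).

Suppose not. Then some event $\Omega_0=\{\Sigma\le M,\ F(2^{-m})\ge b\}$ has probability $\delta>0$, where $b>0$ and $\mathcal K_b=\infty$. When $m=0$ we take $b=1$.

For $J\in\bigcup_j\mathcal J_j$, let $I_{v(J)}$ be the smallest cell containing $J$. Its split point lies in $J$. Call $J$ *good* if $|I_{v(J)}|\le R|J|$, where $R\ge1$. By Lemma 2,

$$\Pr(J\text{ is not good})\le\sum_{l\ge0}EN(J,2^lR|J|)\le CR^{-\theta}.$$

Fix $R$ so that this is at most $\delta/2$.

The divergence between Bernoulli laws whose logits differ by $\Delta$ is at most $\Delta^2/8$. As the cells shrink to points, the chain rule gives $|I_v|k(I_v)\le\sum_{w\succeq v}|I_w|\Delta_w^2$. By (A.2),

$$k(J)\le|J|^{-1}\sum_{w\succeq v(J)}|I_w|\Delta_w^2 .$$

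Fix $w$ and $j$. A good $J\in\mathcal J_j$ with $w\succeq v(J)$ lies within distance $R2^{-j}$ of $x_w$. There are at most $4R$ such intervals, and none unless $2^j\le R/|I_w|$. On $\Omega_0$, every $J\subset[0,b]$ has $v(J)\succeq v_0$. Hence on $\Omega_0$,

$$\sum_{J\subset[0,b]\text{ good}}A(|J|)k(J)\le4R\sum_{w\succeq v_0}|I_w|\Delta_w^2\sum_{j:\,2^j\le R/|I_w|}2^jA_j\le C_R\Sigma\le C_RM .$$

Integrating over $\Omega_0$ gives $(\delta/2)\mathcal K_b\le C_RM$, a contradiction.

So $\Sigma=\infty$ almost surely, and Lemma 1 gives $\sum_{w\succeq v_0}\min\{1,a(w)\Delta_w^2\}=\infty$. Lévy's conditional Borel–Cantelli lemma and Lemma 4(i) then give $\sum_{w\succeq v_0}h_w=\infty$ almost surely.

Now reveal $F(2^{-m})$, followed by the splits at the nodes $w_1,w_2,\ldots\succeq v_0$ in level order. All these variables are functions of the restriction of $F$. After $l$ splits, the absolutely continuous part of $Q$ has density $\Lambda_l=\Lambda_0\prod_{i\le l}L_{w_i}$. Since $(1-h)e^h\le1$, the process $\sqrt{\Lambda_l}\exp(\sum_{i\le l}h_{w_i})$ is a nonnegative supermartingale. It converges, so $\Lambda_l\to0$ almost surely. Thus $E\min(1,\Lambda_l)\to0$, which proves singularity. □

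**Proposition 2:** *If $\mathcal E(\phi)<\infty$, then $P\ll Q$.*

*Proof.* The two laws are equivalent on any finite number of levels. For such laws, the Kabanov–Liptser–Shiryaev criterion states that $P\ll Q$ if and only if $\sum_vh_v<\infty$ $P$-almost surely (Shiryaev, 1996, Chapter VII, Section 6). We verify this condition.

Put $b_j(x)^2=\sum_{J\in\mathcal J_j,\,J\ni x}k(J)$ and $S_j(x)=\sum_{i\ge j}b_i(x)$. Choose $\epsilon\in(0,1)$ with $e^{3\epsilon}<2^\theta$. By Lemma 3, there is $j_0$ such that $18b_j\le\epsilon$ everywhere for $j\ge j_0$.

If $x\in I$ and $2^{-i-2}<|I|\le2^{-i-1}$, then (A.2) gives $k(I)\le4b_i(x)^2$. Shrink $I$ repeatedly by one half about $x$ and apply (A.3). For almost every $x$ we obtain

$$|U(I)-u(x)|\le6S_j(x)\qquad(x\in I,\ |I|\le2^{-j-1},\ j\ge j_0).$$

Define $j(v)$ by $2^{-j(v)-2}<|I_v|\le2^{-j(v)-1}$, and suppose $j=j(v)\ge j_0$. All three intervals in (A.6) contain $x_v$. Hence $|\Delta_v|$ and $|\log g_v'(Z_v)|$ are at most $18S_j(x_v)$. Telescoping and the Cauchy–Schwarz inequality give

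$$(e^{18S_j}-1)^2\le\Big(\sum_{l\ge0}18b_{j+l}\,e^{\epsilon(l+1)}\Big)^2\le C\sum_{l\ge0}e^{3\epsilon l}b_{j+l}^2 .$$

Both $s^2$ and $\Psi(s)$ are at most $(e^{|s|}-1)^2$. Lemma 4(ii) therefore yields

$$\frac{h_v}{a(v)}\le C\sum_{l\ge0}e^{3\epsilon l}E\{b_{j(v)+l}(x_v)^2\mid I_v\}.$$

By Lemma 2,

$$\begin{aligned}
E\sum_{v:\,j(v)\ge j_0}\frac{A_{j(v)}h_v}{a(v)}&\le C\sum_{j,l}A_je^{3\epsilon l}\sum_{J\in\mathcal J_{j+l}}k(J)\,EN(J,2^{-j-2})\\
&\le C\,\mathcal K_1\sum_le^{3\epsilon l}2^{-\theta l}<\infty .
\end{aligned}$$

Almost surely, only finitely many nodes have $j(v)<j_0$, and $A_{j(v)}\asymp a(v)$ by Lemma 1. Hence $\sum_vh_v<\infty$. □

*Proof of Theorem 1.* The bijection $F\mapsto\phi\circ F$ carries the pair $(P,Q)$ to $(P_\phi,P)$. If $\mathcal E(\phi)=\infty$, Lemma 3 and Proposition 1 give $P_\phi\perp P$.

If $\mathcal E(\phi)<\infty$, Proposition 2 gives $P_\phi\ll P$. In particular these laws are not singular, so the first part, applied to $\phi^{-1}$, forces $\mathcal E(\phi^{-1})<\infty$. Proposition 2 for $\phi^{-1}$ now gives $P\ll P_\phi$.

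Formula (3.2) follows by martingale convergence, and the last assertion is in Lemma 3. □

### A.5 Proof of Theorem 2

The law of an observation depends only on the restriction of the lifetime distribution function to $[0,\tau]$. Conversely, the infinite sample determines that restriction almost surely. It therefore suffices to prove equivalence or singularity for the laws of the restrictions. The statements on $B_n$ then follow by martingale convergence. Since $\phi_\alpha\circ\phi_{\alpha'}=\phi_{\alpha\alpha'}$, we may take $\alpha'=1$.

(a) For $b<1$, choose a smooth diffeomorphism $\psi$ of $[0,1]$ that agrees with $\phi_\alpha$ on $[0,b]$. It has finite energy because $\gamma<1$. Let $\mathcal N$ be a $P$-null event that depends only on the restriction to $[0,\tau]$. By Theorem 1,

$$\Pr\{\phi_\alpha\circ F\in\mathcal N,\ F(\tau)\le b\}\le\Pr\{\psi\circ F\in\mathcal N\}=0 .$$

As $F(\tau)<1$, letting $b\uparrow1$ proves absolute continuity in one direction. The same argument for $1/\alpha$, followed by the map $\phi_\alpha$, proves the other.

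(b) Take $\phi=\phi_\alpha$. For every $I=[x,1]$ we have $\phi_I=\phi$, so $k(I)=\alpha-1-\log\alpha>0$. Hence $\mathcal K_1=\infty$, which settles the case $\tau=1$.

Now let $\gamma\ge1$ and $0<b<1$. On $[0,b]$, $u$ is bounded and $|u'|\ge|\alpha-1|$. For $J\subset[0,b]$ this gives

$$k(J)=\int\Psi\{u-U(J)\}\,d\lambda_J\ge C^{-1}\mathrm{Var}_Ju\ge C^{-1}|J|^2 .$$

Since $\sum_jA_j2^{-j}=\infty$, we get $\mathcal K_b=\infty$. Apply Proposition 1 with $2^{-m}\le\tau$, and then the map $\phi_\alpha$. □

### A.6 Proof of Theorem 3

Write $B_n=B_n(\alpha,1)$, $\kappa=\kappa(\alpha)$, $\ell=\log_2n$ and $s_n=c\ell^{\rho+1}/(\rho+1)$. Take $\phi=\phi_{1/\alpha}$, so that the lifetime distribution has law $P$ under $M_1$ and law $Q$ under $M_\alpha$. Let $n_v$ count the first $n$ observations that fall in $D_v$.

Since $\phi_{I_{1^j}}=\phi$, the split $Y'_{1^jw}$ is a continuous function of the splits $Y_{1^jw'}$, $w'\preceq w$. This function does not depend on $j$, and it equals $y_w$ when all its arguments are $\frac12$.

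*Step 1: upper bound on $B_n$.* Fix an integer $d$ and $\epsilon\in(0,\frac18)$. Let $\mathcal V_n$ consist of the nodes $1^jw$ with $\epsilon\ell\le j\le(1-\epsilon)\ell$, $w\in W$ and $|w|\le d$. Define

$$\Omega_n=\{n_v\ge n^{\epsilon/3}\text{ and }|n_{v0}/n_v-\tfrac12|\le\epsilon\text{ for all }v\in\mathcal V_n\}.$$

Under either model, Hoeffding's inequality shows that the probability that some $v\in\mathcal V_n$ has both $n_v\ge n^{\epsilon/3}$ and $|n_{v0}/n_v-Y_v|>\epsilon/2$ is at most

$$r_n=2|\mathcal V_n|\exp(-\epsilon^2n^{\epsilon/3}/2).$$

Under $P$, (2.2) and Borel–Cantelli give $Y_{1^jw}\to\frac12$ almost surely for each $w$. Hence $|I_{1^jw}|=2^{-j+o(j)}$, and eventually $n|I_v|\ge n^{\epsilon/2}$ on $\mathcal V_n$. Chebyshev's inequality for the counts now shows that $M_1(\Omega_n)\to1$.

On the other hand,

$$M_\alpha(\Omega_n)\le r_n+Q\{|Y_v-\tfrac12|\le2\epsilon\text{ for all }v\in\mathcal V_n\}.$$

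On the last event, each $v=1^jw\in\mathcal V_n$ has $-\log\{4Y'_v(1-Y'_v)\}\ge\kappa_w-\eta$, where $\eta\to0$ as $\epsilon\to0$ for fixed $d$. Under $Q$ the $Y'_v$ are independent, with densities at most $C\sqrt{a(v)}\{4y(1-y)\}^{a(v)-1}$. Also $\sum_{\mathcal V_n}\log a(v)=o(s_n)$. The logarithm of the $Q$-probability is therefore at most

$$-s_n\{(1-\epsilon)^{\rho+1}-\epsilon^{\rho+1}\}\sum_{w\in W,\,|w|\le d}(\kappa_w-\eta)+o(s_n).$$

Given $\delta>0$, we can thus choose $d$ and $\epsilon$ so that $M_\alpha(\Omega_n)\le e^{-(\kappa-\delta)s_n}$ for large $n$. The integral of $B_n$ over $\Omega_n$ under $M_1$ equals $M_\alpha(\Omega_n)$, so Markov's inequality gives

$$M_1\{-\log B_n\ge(\kappa-2\delta)s_n\}\to1.\tag{A.7}$$

*Step 2: lower bound with modified parameters.* Replace $a_m$ by $\max(a_m,a^*)$, where $a^*$ is a large constant depending on $\alpha$. Step 1 remains valid. Put $\chi_{j,w}=E(-\log L_{1^jw})\ge0$. We claim that $\sum_{w\in W}\chi_{j,w}$ is finite for each $j$ and that

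$$\sum_{w\in W}\chi_{j,w}\sim\kappa\,a_{j+1}\qquad(j\to\infty).\tag{A.8}$$

Rescale $I_{1^j}$ to $[0,1]$, and write $Y=Y_{1^j}$. For $w$ beginning with 0, the rescaled cell $\tilde I_w$ lies in $[0,Y]$. The oscillation $o_w$ of $u$ on it satisfies

$$o_w\le C\min\{|\tilde I_w|/(1-Y),\ -\log(1-Y)\}.$$

By (A.6), $|\Delta|\le o_w$ and $|\log g'|\le2o_w$ at this node. Lemma 4(ii) gives

$$\chi_{j,w}\le Ca_{j+|w|+1}E\{|\tilde I_w|^2(1-Y)^{-C'}\},$$

where $C'$ depends only on $\alpha$. Choose $a^*>C'$, so that $E(1-Y)^{-C'}$ is bounded in $j$. The subtree is independent of $Y$, so (2.3) gives

$$\sum_{w\in W,\,|w|=i}\chi_{j,w}\le Ca_{j+1}(1+i)^\rho q^i .\tag{A.9}$$

For the empty word, $g(z)=\log\{(1+e^z)^{1/\alpha}-1\}$. Here $\log g'$ is bounded and $|\Delta|\le C(1+|Z|)$, so (A.9) also holds for $i=0$.

Now fix $w$, and recall that $-\log L=a\{V(Z+\Delta)-V(Z)\}-\log g'(Z)$. As $j\to\infty$, the expression in braces tends to $\kappa_w$ in probability. It is bounded in absolute value by $|\Delta|$, and the estimates above bound $\Delta$ and $\log g'(Z)$ in $L^2$. Hence $\chi_{j,w}/a_{j+1}\to\kappa_w$. Dominated convergence, using (A.9), proves (A.8).

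Let $m=\lceil(1+\epsilon)\ell\rceil$, and let $\tilde B_n$ be the Bayes factor for the data censored at $1-2^{-m}$. It equals $B_n$ when $n_{1^m}=0$, and $M_1(n_{1^m}>0)\le n2^{-m}\to0$. The law of the censored data depends only on the splits at the nodes $1^jw$ with $j<m$ and $w\in W$. Put $X_n=-s_n^{-1}\log\tilde B_n$. The data processing inequality, the chain rule and (A.8) give

$$\limsup_n EX_n\le\limsup_n s_n^{-1}\sum_{j<m}\sum_{w\in W}\chi_{j,w}=(1+\epsilon)^{\rho+1}\kappa .$$

Moreover $EX_n^-\le s_n^{-1}E\tilde B_n\to0$. With (A.7), this gives $E(\kappa-X_n)^+\to0$. Hence

$$\limsup_nE(X_n-\kappa)^+\le\{(1+\epsilon)^{\rho+1}-1\}\kappa .$$

Applying Markov's inequality and letting $\epsilon\to0$, we obtain, for the modified parameters and every $\delta>0$,

$$M_1\{-\log B_n\le(\kappa+\delta)s_n\}\to1.\tag{A.10}$$

*Step 3: the original parameters.* Mark the modified model by a star. Only finitely many parameters were changed, and they were increased, so $dP^*/dP$ is positive and bounded. Thus $M_\alpha^*\le CM_\alpha$, and $M_1^*$ is equivalent to $M_1$. Consequently

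$$B_n\ge C^{-1}B_n^*\;\frac{dM_1^{*(n)}}{dM_1^{(n)}}.$$

The last factor converges almost surely to a positive limit. So (A.10) also holds for the original parameters, and together with (A.7) it proves the theorem. □
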